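\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Q}{\mathcal Q^{(1)}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Undecidability of informational degradability\\ for quantum channels with a qubit input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coherent information of a quantum channel is additive when the receiver is, in a suitable sense, better informed than the environment. Two criteria of this kind go beyond degradability. Informational degradability compares the two parties against reference systems of every dimension, and the regularized less-noisy property compares them at every block length.

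We show that neither criterion can be truncated, even for a qubit-input degradable channel followed by erasure. For any cutoff, we construct such a channel that satisfies the criterion up to the cutoff and violates additivity one step beyond it, by an arbitrarily large factor. We then prove that informational degradability, and strong additivity with degradable channels, are both undecidable for these channels. No sufficient condition for this strong additivity that has checkable certificates can cover all informationally degradable channels. In our examples the output dimension grows and the absolute rates are small. The main tool is a theorem that approximately realizes a noncommutative trace polynomial in the information advantage of a channel over its environment, with a relative error bound that holds for every reference system.
\end{abstract}
\tableofcontents

\section{Introduction}
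\IEEEPARstart{T}{he} quantum capacity of a channel $\mc N$ is the regularization of its maximal coherent information \cite{Lloyd,Shor,Devetak},
\begin{equation}
 \mc Q(\mc N)=\lim_{n\to\infty}\frac1n\Q(\mc N^{\otimes n}).
\end{equation}
The limit is needed in general \cite{DSS,SY}, so exact evaluations rest on criteria that guarantee additivity. The best known criterion is degradability \cite{DS}, which can be checked by a semidefinite program.

Two weaker criteria ask only that the output $B$ carry more information than the environment $E$. Watanabe \cite{Watanabe} proved $\mc Q=\Q$ for \emph{regularized less noisy} channels, which satisfy $I(X;B^n)\ge I(X;E^n)$ for every $n$ and every classical message $X$. Cross, Li and Smith \cite{CLS} proved the same for \emph{informationally degradable} channels, which satisfy $I(V;B)\ge I(V;E)$ for every quantum reference $V$. Smith and Wu \cite{SW} showed that informationally degradable channels are also additive with one another, and hence with all degradable channels. They proposed flagged mixtures of degradable and anti-degradable channels as a source of examples, with a threshold governed by a ratio $R_3$ of mutual information differences. They identified the unbounded dimension of $V$ as an obstacle to evaluating this ratio. The criteria are studied further in \cite{HRF,BGSW,HGNW}, and an example of Zhu and Wang \cite{ZW} shows that both are strictly weaker than degradability.

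It is natural to hope that these results can be made effective. Perhaps it suffices to test references whose dimension is bounded in terms of the input, or to test the less-noisy property on a few copies. Failing that, a hierarchy of semidefinite programs might eventually certify additivity for every informationally degradable channel. In this paper we rule out all three possibilities. Our examples lie in the simplest part of the family of Smith and Wu: the input is a qubit, and the anti-degradable component is a complete erasure.

Our first result, Theorem~\ref{thm:cutoff}, places the failure of additivity at an exactly prescribed point. For every $k$, there is such a channel that satisfies $I(V;B)\ge I(V;E)$ whenever $\dim V\le k$. It is additive with the $k$-dimensional $50\%$ erasure channel, but not with the $(k+1)$-dimensional one. For every $n$, there is one whose first $n$ tensor powers are less noisy and additive, while its $(n+1)$-st power is superadditive. The coherent information is positive, and the violations are by an arbitrarily large factor. In particular, less noisy channels need not have weakly additive coherent information.

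Our main result, Theorem~\ref{thm:halting}, assigns a less noisy channel of the same form to each Turing machine. If the machine runs forever, the channel is informationally degradable. If it halts, a $50\%$ erasure channel amplifies the coherent information by a prescribed factor. Thus every property between informational degradability and additivity with erasure channels is undecidable for qubit inputs, and $R_3$ is not computable. Smith and Wu end by asking for a systematic way to establish weak additivity with positive capacity when strong additivity with degradable channels fails. We show that no algorithm can recognize all such channels: strong additivity remains undecidable among weakly additive channels of a fixed, larger input dimension, even when their capacity is supplied. Throughout, the output dimension is allowed to grow, and the gaps for qubit inputs are multiplicative gaps between small rates.

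Several recent works are close to ours. The problem of bounding quantum auxiliary systems \cite{BG} has negative answers for squashed entanglement \cite{AS} and for information curves on a three-letter alphabet \cite{Three}. Iyer \emph{et al.} \cite{Iyer} showed that symmetric side channels of arbitrarily large dimension can be needed to obtain positive coherent information, even for qubit channels. Arbitrarily large block lengths can also be needed \cite{Cubitt}, even for the qubit depolarizing channel \cite{Low}. These detection results concern channels near the point where the capacity vanishes, and do not address channels that outperform their environment. On computability, Xiao \cite{Xiao} proved that $\mc Q$ cannot be approximated to within one qubit when all dimensions may vary. That paper also reports two manuscripts, which we have not seen, proposing undecidability for complete information comparisons and for the condition $\mc Q=0$. To our knowledge, undecidability of informational degradability, or of an additivity property at fixed input dimension, has not been shown before.

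The proofs use three existing ideas. The source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}; see \cite{MSZ} for related positivity problems for noncommutative polynomials. Polynomial identities of matrices serve to detect dimension, as they do in the study of quantum correlations \cite{NV}. Entropies are compared through their Hessians, as in \cite{LR,BGSW}. The new ingredient is Theorem~\ref{thm:realization}, which turns a polynomial into a complementary pair of channels. Its error is a fraction of the reference's mutual information with the input. An additive error bound would not suffice, since every product state saturates the inequality $I(V;B)\ge I(V;E)$.

Section~\ref{sec:prelim} collects the facts we use, and Section~\ref{sec:construction} gives the general construction. Sections~\ref{sec:cutoff} and~\ref{sec:halting} apply it to finite cutoffs and to undecidability. One analytic lemma is proved in the Appendix.

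\section{Preliminaries}\label{sec:prelim}
\subsection{Quantum channels and coherent information}
All systems are finite dimensional and logarithms are natural. A channel $\mc N$ has input $A$, output $B$, environment $E$ and complementary channel $\mc N^c$. We write $I_c(\rho,\mc N)=S(B)-S(E)$ and $\Q(\mc N)=\max_\rho I_c(\rho,\mc N)$. Following \cite{SW}, $\mc N$ is \emph{weakly additive} if $\mc Q(\mc N)=\Q(\mc N)$. It is \emph{strongly additive with} a class of channels if $\Q(\mc N\otimes\mc M)=\Q(\mc N)+\Q(\mc M)$ for all $\mc M$ in that class. The $d$-dimensional erasure channel with erasure probability $\frac12$ is denoted by $\mc E_d$. It is degradable and $\Q(\mc E_d)=0$.

A \emph{flagged mixture} applies $\mc N_j$ with probability $p_j$ and reports $j$ to the receiver. Its complement is the same flagged mixture of the $\mc N_j^c$. An \emph{erased degradable channel} is a flagged mixture of a degradable channel $\mc N$, with probability $p$, and the trace map, with probability $1-p$. In the notation of \cite{SW}, this is $\Psi_{p,\mc N,\id}$.

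A channel is \emph{rational} if its Choi matrix has entries in $\mb Q+i\mb Q$. Algorithms receive channels in this form. Gaussian elimination and the four-square theorem write such a Choi matrix as a sum of terms $vv^\dagger$ with rational $v$. Hence a rational complementary channel can be computed.

\subsection{Weaker degradability and additivity}
For a state $\rho_{VWA}$, define the \emph{information advantage}
\begin{equation}
 \Delta_{\mc N}(V|W)=I(V;B|W)-I(V;E|W),
\end{equation}
and write $\Delta_{\mc N}(V)$ when $W$ is trivial. It is affine under flagged mixtures. Moreover, $\Delta_{\mc N^c}=-\Delta_{\mc N}$ and $\Delta_{\id}(V|W)=I(V;A|W)$.

\begin{definition}
$\mc N$ is informationally degradable if $\Delta_{\mc N}(V)\ge0$ for every system $V$ and every state $\rho_{VA}$. It is less noisy if this holds whenever $V$ is classical.
\end{definition}

\begin{theorem}[{\cite{Watanabe,CLS}, \cite[Theorem III.3]{SW}}]\label{thm:known}
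\leavevmode
\begin{enumerate}
\item If $\mc N^{\otimes m}$ is less noisy, then $\Q(\mc N^{\otimes m})=m\Q(\mc N)$.
\item An informationally degradable channel is weakly additive, and is strongly additive with informationally degradable channels. These include all degradable channels.
\end{enumerate}
\end{theorem}
The first part is usually stated for all $m$ at once, but its proof treats each $m$ separately. The less-noisy order implies the same order for relative entropies, and one applies this to an input state and the product of its marginals.

We will need three standard identities. The second is the Smith--Yard argument with a quantum reference \cite{SY,BO}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item For a pure state on $VWW'A$, we have $I(V;A|W)=I(V;A|W')$ and
\begin{equation}\label{eq:duality}
 \Delta_{\mc N}(V|W)=I(V;B|W)+I(V;B|W')-I(V;A|W).
\end{equation}
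\item For a pure state on $VV'A$ with $\dim V'=d$,
\begin{equation}\label{eq:erasure}
 I_c(\rho_{AV'},\mc N\otimes\mc E_d)=\tfrac12\Delta_{\mc N}(V).
\end{equation}
\item For a state on $VA_1\cdots A_m$, put $W_i=E_1\cdots E_{i-1}B_{i+1}\cdots B_m$. Then
\begin{equation}\label{eq:telescope}
 I(V;B^m)-I(V;E^m)=\sum_{i=1}^m\Delta_{\mc N}(V|W_i),
\end{equation}
where the channel input in the $i$-th term is $A_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) By purity, $I(V;A|W)=S(V|W)+S(V|W')$ and $I(V;E|W)=S(V|W)+S(V|BW')$. The first expression is symmetric in $W,W'$, and the difference of the two is $I(V;B|W')$.

2) The left side is $\frac12[S(BV')-S(E)]+\frac12[S(B)-S(EV')]$. Now use $S(BV')=S(VE)$ and $S(EV')=S(VB)$.

3) The $i$-th term is $I(V;B_iW_i)-I(V;E_iW_i)$, and the sum telescopes.
\end{proof}

The capacity with symmetric side channels is $\mc Q_{ss}(\mc N)=\sup_{\mc A}\Q(\mc N\otimes\mc A)$, where $\mc A$ ranges over channels that are both degradable and anti-degradable. It is additive under tensor products and equals $\Q$ on degradable channels \cite{SSW}. For degradable $\mc M$ this gives $\Q(\mc N\otimes\mc M)\le\mc Q_{ss}(\mc N)+\Q(\mc M)$. Therefore
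\begin{equation}\label{eq:ss}
 \mc N\text{ is strongly additive with degradable channels}\iff \mc Q_{ss}(\mc N)=\Q(\mc N).
\end{equation}

\subsection{Nonlocal games}
A game has a finite question set $\mc U$, a finite answer set $\mc O$, a rational distribution $\mu$ on $\mc U\times\mc U$, and a winning rule. If the players have different question sets, $\mc U$ is their disjoint union. Put $\theta^{uv}_{\alpha\beta}=\mu(u,v)$ if the answers $(\alpha,\beta)$ win on the questions $(u,v)$, and $\theta^{uv}_{\alpha\beta}=0$ otherwise. The \emph{entangled value} is the supremum of $\|\sum\theta^{uv}_{\alpha\beta}P^u_\alpha\otimes Q^v_\beta\|$ over finite-dimensional POVMs $\{P^u_\alpha\}_\alpha$ and $\{Q^v_\beta\}_\beta$.

\begin{theorem}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}]\label{thm:mip}
From a Turing machine one can compute a game with the following properties. If the machine does not halt on the empty input, the entangled value is at most $\frac12$. If it halts, there are projective measurements $\{P^u_\alpha\}_\alpha$ on some $\mb C^d$ such that
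\begin{equation}\label{eq:perfect}
 \sum\theta^{uv}_{\alpha\beta}\Tr(P^u_\alpha P^v_\beta)=d.
\end{equation}
\end{theorem}
The perfect strategies in \cite{MIP} are projective and consistent, meaning that $(P\otimes I)\ket\psi=(I\otimes P)\ket\psi$ for each measurement operator $P$. These operators commute with the reduced state of $\ket\psi$. Restricting them to an eigenspace with nonzero eigenvalue gives the form \eqref{eq:perfect}.

\section{General construction of channels with a prescribed information advantage}\label{sec:construction}
From now on $A$ is a qubit and $Z=\kb00-\kb11$.

\subsection{Trace polynomials via mutual information}
To a state $\rho_{VA}$ we associate the operators
\begin{equation}
 h_0=\rho_V,\qquad h_1=\Tr_A[(I\otimes Z)\rho_{VA}],\qquad
 a_\nu(t)=(h_0+t)^{-1/2}h_\nu(h_0+t)^{-1/2},
\end{equation}
where $\nu\in\{0,1\}$ and $t>0$. Since $\pm h_1\le h_0\le I$, the $a_\nu(t)$ are Hermitian with norm at most $1/(1+t)$.

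We consider polynomials in noncommuting variables $x_0,x_1$ with rational coefficients, and write $r^*$ for $r$ with every word reversed. Let $\mc P$ be the set of such polynomials with $r=r^*$ and no terms of degree less than two. For $r\in\mc P$, define
\begin{equation}\label{eq:F}
 F_r(V)=\int_0^\infty\Tr r\big(a_0(t),a_1(t)\big)\,dt,\qquad F_r(V|W)=F_r(VW)-F_r(W).
\end{equation}
The number $F_r(V)$ is real and is unchanged by isometries on $V$. It is continuous in $\rho_{VA}$ by dominated convergence. Rescaling $t$ in each block shows that
\begin{equation}\label{eq:flag}
 F_r(XV)=\sum_xp_xF_r(V)_{\rho^x}\qquad\text{for }\rho_{XVA}=\sum_xp_x\kb xx\otimes\rho^x_{VA}.
\end{equation}
These quantities arise as Taylor coefficients of mutual information.

\begin{lemma}\label{lem:taylor}
Let $M_0,M_1$ be real symmetric traceless $D\times D$ matrices with $\|M_0\|+\|M_1\|\le\frac12$. For $z\in[-1,1]$, let $\Lambda_z$ be the channel that measures $Z$ and, on outcome $\pm1$, prepares $(I+zM_0\pm zM_1)/D$ on a system $B_z$. For $l\ge2$, put
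\[
 G_l(V)=\frac1{lD}\int_0^\infty\Tr\big(a_0(t)\otimes M_0+a_1(t)\otimes M_1\big)^l\,dt,\qquad G_l(V|W)=G_l(VW)-G_l(W).
\]
Then, for every state $\rho_{VWA}$,
\begin{equation}\label{eq:taylor}
 I(V;B_z|W)=\sum_{l\ge2}(-z)^lG_l(V|W),\qquad |G_l(V|W)|\le\tfrac32I(V;A|W).
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:taylor}. The bound in \eqref{eq:taylor} lets us isolate a single coefficient with a small relative error.

\begin{prop}\label{prop:signed}
Given $r\in\mc P$ and a rational $\varepsilon>0$, one can compute finitely many rational numbers $c_j$ and rational channels $\Lambda_j$ from $A$ to $B_j$ such that, for all $V,W$ and all states $\rho_{VWA}$,
\begin{equation}\label{eq:signed}
 \Big|\sum_jc_jI(V;B_j|W)-F_r(V|W)\Big|\le\varepsilon\, I(V;A|W).
\end{equation}
\end{prop}
\begin{proof}
The functionals that admit such approximations for every $\varepsilon$ are closed under rational linear combinations. We first show that they include $G_l$ when $M_0,M_1$ are rational. Solve the Vandermonde system $\sum_{j=0}^l\gamma_j(-j)^e=\delta_{el}$, $0\le e\le l$. For rational $0<\eta\le1/(2l)$, Lemma~\ref{lem:taylor} gives
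\begin{align*}
 \Big|\eta^{-l}\sum_{j=0}^l\gamma_jI(V;B_{j\eta}|W)-G_l(V|W)\Big|
 &\le\tfrac32I(V;A|W)\sum_j|\gamma_j|\sum_{e>l}\eta^{e-l}l^e\\
 &\le3\eta\, l^{l+1}\Big(\sum_j|\gamma_j|\Big)I(V;A|W),
\end{align*}
and $\eta$ can be as small as we wish.

Next, $r$ is a rational combination of polynomials $w+w^*$, where $w=x_{\nu_1}\cdots x_{\nu_l}$ and $l\ge2$. Fix such a word. For $\sigma\in\{\pm1\}^l$, take $D=l$ and
\[
 M^\sigma_\nu=\frac18\sum_{j:\,\nu_j=\nu}\sigma_j\big(\kb j{j+1}+\kb{j+1}j\big),
\]
with indices modulo $l$. These matrices are traceless and have norm at most $\frac14$. The trace in the corresponding functional $G_l^\sigma$ is a sum over closed walks of length $l$ on the $l$-cycle, where for $l=2$ the cycle has two parallel edges. Multiply by $\sigma_1\cdots\sigma_l$ and average over $\sigma$. Only the walks using each edge exactly once survive. There are $l$ of them in each direction, so
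\[
 F_{w+w^*}=l\,8^l\,2^{-l}\sum_\sigma\sigma_1\cdots\sigma_l\,G_l^\sigma.
\]
This proves the proposition.
\end{proof}

\subsection{Realization by an erased degradable channel}
A term with a negative coefficient in \eqref{eq:signed} can be implemented by exchanging receiver and environment. By \eqref{eq:duality}, the complementary outputs then contribute a second copy of $F_r$, evaluated on the purifying system.

\begin{theorem}\label{thm:realization}
Given $r\in\mc P$, one can compute a rational $C_r\ge1$ such that
\begin{equation}\label{eq:lipschitz}
 |F_r(V|W)|\le C_rI(V;A|W)
\end{equation}
for all states. For each rational $0<\lambda\le1/(6C_r)$, one can also compute a rational erased degradable channel $\Psi=\Psi_{r,\lambda}$ with the following properties.
\begin{enumerate}
\item $\Psi$ is a flagged mixture in which the identity and the trace map each have probability at least $\frac13$. The other components have total probability at most $\lambda C_r$.
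\item For every pure state on $VWW'A$,
\begin{equation}\label{eq:realization}
 \Big|\lambda^{-1}\Delta_\Psi(V|W)-I(V;A|W)-F_r(V|W)-F_r(V|W')\Big|\le\tfrac14I(V;A|W).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:signed} with $\varepsilon=\frac18$, and set $C_r=1+\sum_j|c_j|$. Then \eqref{eq:lipschitz} follows from $0\le I(V;B_j|W)\le I(V;A|W)$.

With probability $\lambda|c_j|$, let $\Psi$ apply $\Lambda_j$ if $c_j>0$ and $\Lambda_j^c$ if $c_j<0$. Let it apply the identity with probability $p_+$ and the trace map with probability $p_-$, where
\[
 p_\pm=\frac12\Big[1-\lambda\sum_j|c_j|\pm\lambda\Big(1+\sum_jc_j\Big)\Big]\ge\frac12-\lambda C_r\ge\frac13.
\]
By \eqref{eq:duality},
\begin{align*}
 \Delta_\Psi(V|W)&=(p_+-p_-)I(V;A|W)+\lambda\sum_jc_j\Delta_{\Lambda_j}(V|W)\\
 &=\lambda I(V;A|W)+\lambda\sum_jc_j\big[I(V;B_j|W)+I(V;B_j|W')\big].
\end{align*}
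Now \eqref{eq:realization} follows from \eqref{eq:signed} for $W$ and for $W'$, because $I(V;A|W')=I(V;A|W)$.

Finally, condition on the trace map not being chosen. What remains is a flagged mixture of the identity, with some probability $u\ge\frac12$, and a channel $\Lambda$. This mixture is degradable. Indeed, on the identity flag the receiver applies $\Lambda^c$ with probability $(1-u)/u$. In all other cases, it discards its system and prepares the environment's identity flag.
\end{proof}

Call the identity and trace flags \emph{plain}. We record how they enter the sum \eqref{eq:telescope} for $\Psi^{\otimes m}$. The system $W_i$ contains the flags of the other $m-1$ uses. These are independent of the input, so $\Delta_\Psi(V|W_i)$ is an average over their values. There are two cases.
\begin{itemize}
\item If all these flags are plain, $W_i$ reduces to a set $A_J$ of input qubits with $i\notin J$. Each such $J$ occurs with probability at least $3^{-(m-1)}$.
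\item The remaining flag values have total probability at most $(m-1)\lambda C_r$. For each of them, $W_i$ reduces to the output $W$ of a channel on the other inputs, and \eqref{eq:lipschitz} and \eqref{eq:realization} give
\begin{equation}\label{eq:bad}
 \Delta_\Psi(V|W)\ge-2\lambda C_rI(V;A_i|W)\ge-2\lambda C_r\min\{I(V;A^m),\,2\log2\}.
\end{equation}
\end{itemize}

\subsection{Additivity via polynomial identities}
We say that a polynomial $r$ \emph{vanishes in rank $R$} if $r(a_0,a_1)=0$ for all Hermitian matrices, of any size, with $\rank a_0\le R$. For $r\in\mc P$, this implies that $F_r(V)=0$ whenever $\rank\rho_V\le R$.

\begin{prop}\label{prop:low}
Let $k,n\ge1$ satisfy $2^{n-1}\le k<2^n$, and suppose $r\in\mc P$ vanishes in rank $2k$. Let $\Psi=\Psi_{r,\lambda}$ with
\begin{equation}\label{eq:lambda}
 \lambda=3^{-n}(n+1)^{-2}C_r^{-2}.
\end{equation}
Then the following hold.
\begin{enumerate}
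\item For every pure state on $VV'A$,
\begin{equation}\label{eq:single}
 \tfrac34I(V;A)\le\lambda^{-1}\Delta_\Psi(V)-F_r(V)+F_r(V')\le\tfrac54I(V;A)<2.
\end{equation}
\item $\lambda/2\le\Q(\Psi)\le\lambda$.
\item $\Delta_\Psi(V)\ge0$ whenever $\dim V\le k$. Moreover, $\Psi$ is strongly additive with $\mc E_k$ and with all degradable channels of output dimension at most $k$.
\item For $m\le n$, the channel $\Psi^{\otimes m}$ is less noisy and $\Q(\Psi^{\otimes m})=m\Q(\Psi)$.
\end{enumerate}
\end{prop}
\begin{proof}
Note that $\lambda\le1/(6C_r)$, so Theorem~\ref{thm:realization} applies.

1) Take $W$ trivial and $W'=V'$ in \eqref{eq:realization}. The states of the trivial system and of $VV'$ have rank at most two, so $F_r$ vanishes on both. The last inequality follows from $I(V;A)\le2\log2$.

2) Let $V$ purify $\rho_A$, with $V'$ trivial. Then $F_r(V)=F_r(V')=0$, $\Delta_\Psi(V)=2I_c(\rho_A,\Psi)$ and $I(V;A)=2S(A)$. Hence $\frac34\lambda\log2\le\Q(\Psi)\le\frac54\lambda\log2$.

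3) If $\dim V\le k$, then $\rank\rho_{V'}=\rank\rho_{VA}\le2k$. Both $F_r$ terms in \eqref{eq:single} vanish, so $\Delta_\Psi(V)\ge0$. Now let $\mc M$ be degradable, with output $\tilde B$ and environment $\tilde E$. For any joint input,
\[
 S(B\tilde B)-S(E\tilde E)=[S(B)-S(E)]+[S(\tilde B)-S(\tilde E)]-\Delta_\Psi(\tilde B)-\Delta_{\mc M}(E).
\]
Here $\Delta_{\mc M}(E)\ge0$, and $\Delta_\Psi(\tilde B)\ge0$ if $\dim\tilde B\le k$. The latter inequality also holds for $\mc M=\mc E_k$, by averaging over its flag. This gives subadditivity, and hence additivity.

4) Let $X$ be a classical reference for $A^m$, and consider the $i$-th term of \eqref{eq:telescope}. For plain flags, the conditioning system $W=A_J$ has dimension at most $2^{m-1}\le k$. Choose a purification $W'$ of $XWA_i$ that consists of a copy of $X$ and a purification of each conditional state on $WA_i$. Then $\rho_W$ and $\rho_{XW'}$ have rank at most $2k$. The systems $XW$ and $W'$ each carry a classical copy of $X$, and their states have rank at most $2k$ given its value. By \eqref{eq:flag}, $F_r$ vanishes on all four systems. Thus
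\[
 \Delta_\Psi(X|A_J)\ge\tfrac34\lambda I(X;A_i|A_J)\ge0.
\]
Among the plain terms keep only $J=\{1,\dots,i-1\}$, and use \eqref{eq:bad} for the flags that are not all plain. The chain rule gives
\[
 I(X;B^m)-I(X;E^m)\ge\lambda I(X;A^m)\Big[\tfrac34\,3^{-(m-1)}-2m^2\lambda C_r^2\Big].
\]
By \eqref{eq:lambda}, the bracket is at least $\frac94\,3^{-m}-2\cdot3^{-n}>0$. Additivity follows from Theorem~\ref{thm:known}.
\end{proof}

To produce such polynomials, we use a variant of the classical Capelli identity. Fix $N\ge3$. For $1\le j\le N$, let $\ell_j$ be the Lagrange polynomial in $x_0$ with $\ell_j(0)=0$ and $\ell_j\big(i/(i+1)\big)=\delta_{ij}$ for $1\le i\le N$. Define
\begin{equation}\label{eq:capelli}
 \chi_N=\sum_{\pi\in S_N}\sgn(\pi)\,(\ell_1\ell_{\pi(1)})\,x_1\,(\ell_2\ell_{\pi(2)})\,x_1\cdots x_1\,(\ell_N\ell_{\pi(N)}).
\end{equation}
We will evaluate it on $V=\mb C^N\otimes\mb C^d$, for states with marginal
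\begin{equation}\label{eq:marginal}
 h_0=t_*\sum_{j=1}^Nj\,\kb jj\otimes I_d,\qquad t_*=\frac2{N(N+1)d}.
\end{equation}
For this marginal, $a_0(t_*)=\sum_j\frac j{j+1}\kb jj\otimes I_d$, and hence $\ell_j(a_0(t_*))=\kb jj\otimes I_d$.

\begin{lemma}\label{lem:capelli}
The polynomial $\chi_N$ vanishes in rank $N-1$, and it vanishes on every commuting pair. If $h_0$ is given by \eqref{eq:marginal} and $T$ has $d\times d$ blocks $T_{ij}$, then
\[
 \chi_N(a_0(t_*),T)=\kb1N\otimes T_{12}T_{23}\cdots T_{N-1,N}.
\]
\end{lemma}
\begin{proof}
Suppose $\rank a_0<N$. The $N$ matrices $\ell_j(a_0)$ lie in the span of the spectral projections of $a_0$ for its nonzero eigenvalues, so they are linearly dependent. With all other factors held fixed, \eqref{eq:capelli} is an alternating multilinear function of the permuted factors. It therefore vanishes. On a commuting pair, all the products are equal and the signs sum to zero. At $a_0(t_*)$, only the identity permutation contributes.
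\end{proof}

\section{Failure of additivity at a prescribed dimension and block length}\label{sec:cutoff}
We now show that the ranges in Proposition~\ref{prop:low} can be exact. This section does not use Theorem~\ref{thm:mip}.

\begin{theorem}\label{thm:cutoff}
Let $k,n\ge1$ satisfy $2^{n-1}\le k<2^n$, and let $L\ge2$. There is an erased degradable channel $\Psi$, with a qubit input and $\Q(\Psi)>0$, such that:
\begin{enumerate}
\item $I(V;B)\ge I(V;E)$ for all states with $\dim V\le k$, but not for all states with $\dim V=k+1$.
\item $\Psi$ is strongly additive with $\mc E_k$ and with all degradable channels of output dimension at most $k$, but
\[
 \Q(\Psi\otimes\mc E_{k+1})\ge L\,\Q(\Psi).
\]
\item $\Psi^{\otimes m}$ is less noisy and $\Q(\Psi^{\otimes m})=m\Q(\Psi)$ for all $m\le n$, but
\[
 \mc Q(\Psi)\ge\frac1{n+1}\Q\big(\Psi^{\otimes(n+1)}\big)\ge L\,\Q(\Psi).
\]
\end{enumerate}
\end{theorem}
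\begin{proof}
Let $N=2k+1$ and $V=\mb C^N$, and take $h_0$ from \eqref{eq:marginal} with $d=1$. Choose a Hermitian unitary $\Sigma$ on $V$ whose eigenspaces have dimensions $k+1$ and $k$, and whose entries $\Sigma_{j,j+1}$ are all nonzero. Such a matrix exists: on the connected unitary orbit with this spectrum, each of these entries is a real-analytic function that is not identically zero.

For $x\in\{0,1\}$, the positive operator $\frac12h_0^{1/2}(I+(-1)^x\Sigma)h_0^{1/2}$ has rank at most $k+1$. Purify it to a vector $\ket{\psi_x}$ on $VV'$, where $V'=\mb C^{k+1}$, and set
\[
 \ket\psi_{VV'A}=\ket{\psi_0}\ket0+\ket{\psi_1}\ket1.
\]
This state has $\rho_V=h_0$ and $h_1=h_0^{1/2}\Sigma h_0^{1/2}$. The superdiagonal entries of $a_1(t_*)$ are thus nonzero, and Lemma~\ref{lem:capelli} gives $\chi_N(a_0(t_*),a_1(t_*))\ne0$. For the polynomial $\chi_N^*\chi_N$, the integrand in \eqref{eq:F} is continuous and nonnegative, and it is positive at $t_*$. We can therefore choose a positive integer multiple $r$ of $\chi_N^*\chi_N$ with
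\begin{equation}\label{eq:large}
 F_r(V)\ge3+2\cdot3^n(n+1)L.
\end{equation}
This $r$ vanishes in rank $2k$, and $F_r\ge0$ on all states. Let $\Psi$ be the channel of Proposition~\ref{prop:low}. That proposition gives $0<\Q(\Psi)\le\lambda$ and the first half of each claim. It remains to prove the violations.

1) Since $k+1\le2k$, we have $F_r(V')=0$. Exchanging $V$ and $V'$ in \eqref{eq:single} gives $\Delta_\Psi(V')<\lambda(2-F_r(V))<0$.

2) By \eqref{eq:erasure} and \eqref{eq:single}, $\Q(\Psi\otimes\mc E_{k+1})\ge\frac12\Delta_\Psi(V)\ge\frac12\lambda F_r(V)\ge L\lambda$.

3) Put $A_1=A$ and embed $V'$ in $A_2\cdots A_{n+1}$, which is possible since $k+1\le2^n$. The state on $VA^{n+1}$ is pure, so twice its coherent information is the sum \eqref{eq:telescope} with $m=n+1$. Consider the $i$-th term, with $A_i$ in the role of $A$. For plain flags, $W=A_J$, and the purifying system $W'$ consists of the inputs outside $J\cup\{i\}$. Both have dimension at most $2^n\le2k$, so $F_r(W)=F_r(W')=0$. Then \eqref{eq:realization} gives
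\[
 \Delta_\Psi(V|A_J)\ge\lambda F_r(VA_J)\ge0.
\]
Among the plain terms keep only $i=1$ and $J=\emptyset$, and use \eqref{eq:bad} for the flags that are not all plain. With \eqref{eq:lambda}, we obtain
\[
 2\Q\big(\Psi^{\otimes(n+1)}\big)\ge3^{-n}\lambda F_r(V)-(4\log2)\,n(n+1)\lambda^2C_r^2\ge3^{-n}\lambda\,(F_r(V)-3).
\]
By \eqref{eq:large}, the right side is at least $2(n+1)L\lambda$.
\end{proof}

\section{Undecidability of informational degradability and strong additivity}\label{sec:halting}
\subsection{Reduction from the halting problem}
In the previous section, the polynomial became large once the reference had sufficient rank. We now arrange that it becomes large if the reference encodes a perfect strategy for a game, and stays small on all references if the game has low value.

\begin{theorem}\label{thm:halting}
Given a Turing machine and an integer $L\ge2$, one can compute a rational $\lambda>0$ and a rational erased degradable channel $\Psi$ with a qubit input. The channel is less noisy, satisfies $\lambda/2\le\Q(\Psi)\le\lambda$, and has the following properties.
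\begin{enumerate}
\item If the machine does not halt, then
\begin{equation}\label{eq:no}
 I(V;B)-I(V;E)\ge\tfrac\lambda2\,I(V;A)
\end{equation}
for every state $\rho_{VA}$. In particular, $\Psi$ is informationally degradable.
\item If the machine halts, then $\Psi$ is not informationally degradable, and for some $d'$,
\begin{equation}\label{eq:yes}
 \Q(\Psi\otimes\mc E_{d'})\ge L\lambda\ge L\,\Q(\Psi).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Compute the game of Theorem~\ref{thm:mip}. Let $N=2+|\mc U||\mc O|$ and $\kappa=1/(2N)$. Fix a bijection $j(u,\alpha)$ from $\mc U\times\mc O$ to $\{3,\dots,N\}$.

\medskip\noindent\textbf{Measurements as polynomials.} Define the self-adjoint polynomials
\[
 b^u_\alpha=\kappa^{-2}\,\ell_1\,x_1\,\ell_{j(u,\alpha)}\,x_1\,\ell_1,\qquad s_u=\sum_\alpha(b^u_\alpha)^2.
\]
Let the integer $R\ge1$ bound the sum of the absolute values of the coefficients of every $s_u$. Then $0\le s_u(a)\le RI$ for every pair $a=(a_0,a_1)$ of Hermitian contractions. Put
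\[
 \varphi(s)=\Big(1-\frac{s-1}{2R}\Big)^R,\qquad p^u_\alpha=\varphi(s_u)\,(b^u_\alpha)^2\,\varphi(s_u).
\]
For $s\in[0,R]$, the number $s\varphi(s)^2$ is a product of $2R+1$ nonnegative factors with arithmetic mean one, so it is at most one. Hence, on every pair of Hermitian contractions,
\begin{equation}\label{eq:povm}
 p^u_\alpha(a)\ge0,\qquad\sum_\alpha p^u_\alpha(a)\le I.
\end{equation}
For a polynomial $q$, let
\[
 \mc W(q)=\sum\theta^{uv}_{\alpha\beta}\,p^u_\alpha\,q\,p^v_\beta.
\]
Evaluation at $a$ turns $\mc W$ into an operator $\mc W_a$ on matrices with the Hilbert--Schmidt inner product. It is unitarily equivalent to $\sum\theta^{uv}_{\alpha\beta}\,p^u_\alpha(a)\otimes p^v_\beta(a)^T$, so it is positive. Completing \eqref{eq:povm} to POVMs can only increase this operator. Thus $\|\mc W_a\|$ is at most the entangled value of the game.

\medskip\noindent\textbf{The channel.} Set $y=\kappa^{-2(N-1)}\chi_N\chi_N^*$, so that $y^2\in\mc P$. On contractions, changing each variable by at most $\delta$ in norm changes a word of length $l$ by at most $l\delta$. We can therefore compute a rational $\delta>0$ such that this change moves both $y^2$ and $y\,\mc W(y)$ by at most $1/(8N)$ in norm, in every dimension. Choose an integer $m\ge1$ with
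\begin{equation}\label{eq:m}
 2^m\ge4C_{y^2},\qquad\frac{7\delta}{4N(N+1)}\Big(\frac{98}{81}\Big)^m\ge2L,
\end{equation}
and define
\[
 r=2^m\,\mc W^m(y)^*\,\mc W^m(y)\in\mc P.
\]
Then
\begin{equation}\label{eq:norm}
 \Tr r(a)=2^m\big\|\mc W_a^m(y(a))\big\|_2^2.
\end{equation}
The polynomial $r$ vanishes wherever $\chi_N$ does. In particular, it vanishes in rank two and on commuting pairs. Let $\Psi$ and $\lambda$ be given by Proposition~\ref{prop:low} with $k=n=1$. Then $\Psi$ is less noisy and $\lambda/2\le\Q(\Psi)\le\lambda$. Every choice so far is computable from the game and $L$.

\medskip\noindent\textbf{Case 1: the machine does not halt.} Here $\|\mc W_a\|\le\frac12$ for all pairs of Hermitian contractions. By \eqref{eq:norm}, $0\le F_r\le2^{-m}F_{y^2}$ on all states. Take any $\rho_{VA}$, and let $V'$ purify it. Since $\rank\rho_{VV'}\le2$, we have $F_{y^2}(VV')=0$. By \eqref{eq:lipschitz} and Lemma~\ref{lem:basic},
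\[
 F_{y^2}(V')=-F_{y^2}(V|V')\le C_{y^2}I(V;A|V')=C_{y^2}I(V;A).
\]
Thus $F_r(V')\le\frac14I(V;A)$ by \eqref{eq:m}. Now \eqref{eq:single} gives
\[
 \lambda^{-1}\Delta_\Psi(V)\ge\tfrac34I(V;A)+F_r(V)-F_r(V')\ge\tfrac12I(V;A),
\]
which is \eqref{eq:no}.

\medskip\noindent\textbf{Case 2: the machine halts.} Take projections $P^u_\alpha$ on $\mb C^d$ satisfying \eqref{eq:perfect}. On $V=\mb C^N\otimes\mb C^d$, define a Hermitian block matrix $T$ by
\[
 T_{j,j+1}=T_{j+1,j}=I_d\quad(1\le j<N),\qquad T_{1,j(u,\alpha)}=T_{j(u,\alpha),1}=P^u_\alpha,
\]
with all other blocks zero. Then $\|\kappa T\|\le\frac12$. Take $h_0$ and $t_*$ from \eqref{eq:marginal}, and put
\[
 h_1=\kappa\,(h_0+t_*)^{1/2}\,T\,(h_0+t_*)^{1/2},\qquad\rho_{VA}=\tfrac12(h_0\otimes I+h_1\otimes Z).
\]
This is a state, since $\pm h_1\le\frac12(h_0+t_*)\le h_0$. It has $a_1(t_*)=\kappa T$.

At $t=t_*$, the polynomial $b^u_\alpha$ evaluates to $\kb11\otimes P^u_\alpha$. Since $\varphi(1)=1$, so does $p^u_\alpha$. By Lemma~\ref{lem:capelli}, $y$ evaluates to $\kb11\otimes I_d$. Therefore $\Tr y^2=\Tr y\,\mc W(y)=d$ at this point, by \eqref{eq:perfect}.

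For $t_*\le t\le(1+\delta)t_*$, we have $a_\nu(t)=\Xi\, a_\nu(t_*)\,\Xi$, where $\Xi=(h_0+t_*)^{1/2}(h_0+t)^{-1/2}$ satisfies $(1-\delta/2)I\le\Xi\le I$. Hence $\|a_\nu(t)-a_\nu(t_*)\|\le\delta$. As $\dim V=Nd$, both traces stay within $d/8$ of $d$. Writing $Y=y(a(t))$, we get
\[
 \|Y\|_2^2\ge\tfrac78d,\qquad\langle Y,\mc W_{a(t)}Y\rangle\ge\tfrac79\|Y\|_2^2.
\]
Jensen's inequality for the spectral measure of $\mc W_{a(t)}$ gives $\|\mc W_{a(t)}^mY\|_2^2\ge(7/9)^{2m}\cdot\frac78d$. The integrand \eqref{eq:norm} is nonnegative for all other $t$, so
\[
 F_r(V)\ge\delta t_*\cdot2^m\Big(\frac79\Big)^{2m}\cdot\frac78d=\frac{7\delta}{4N(N+1)}\Big(\frac{98}{81}\Big)^m\ge2L.
\]
Note that the unknown dimension $d$ has cancelled.

The state $\rho_{VA}$ is classical on $A$, so it has a purification $V'$ containing a copy of the value of $Z$. The two conditional states of $V'$ then have orthogonal supports. The operators $h_0,h_1$ of $\rho_{V'A}$ are their weighted sum and difference, so they commute. It follows that $F_r(V')=0$. Applying \eqref{eq:single} to $V$ and to $V'$ gives
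\[
 \Delta_\Psi(V)\ge2L\lambda,\qquad\Delta_\Psi(V')<\lambda(2-2L)<0.
\]
The second inequality shows that $\Psi$ is not informationally degradable. The first, together with \eqref{eq:erasure}, proves \eqref{eq:yes} for $d'=\dim V'$.
\end{proof}

\subsection{Consequences for additivity criteria}
\begin{corollary}\label{cor:criteria}
Let $\mc C$ be a set of rational channels with a qubit input. Suppose that $\mc C$ contains all such channels that are informationally degradable, and that every member of $\mc C$ is strongly additive with all the channels $\mc E_d$. Then $\mc C$ is not recursively enumerable. In particular, informational degradability and strong additivity with degradable channels are both undecidable for qubit inputs.
\end{corollary}
\begin{proof}
The channel of Theorem~\ref{thm:halting} belongs to $\mc C$ exactly when the machine does not halt, and the set of non-halting machines is not recursively enumerable. Both named properties define such a set $\mc C$, by Theorem~\ref{thm:known}.
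\end{proof}
A criterion with finite, algorithmically checkable certificates accepts a recursively enumerable set of channels. So any such criterion for strong additivity with degradable channels misses some informationally degradable channel. In the other direction, a violation of $I(V;B)\ge I(V;E)$ can always be found by searching through rational states. Informational degradability is therefore $\mathrm{coRE}$-complete.

For degradable $\mc N$, the ratio $R_3(\mc N,\id)$ of \cite{SW} is the infimum of $\Delta_{\mc N}(V)/I(V;A)$ over all non-product states $\rho_{VA}$.

\begin{corollary}
No algorithm takes a rational degradable channel $\mc N$ with a qubit input and a rational $\varepsilon>0$, and returns $R_3(\mc N,\id)$ to within $\varepsilon$.
\end{corollary}
\begin{proof}
The construction presents the channel $\Psi$ of Theorem~\ref{thm:halting} through a rational degradable channel $\mc N$ and a rational $p>0$, with $\Delta_\Psi(V)=p\Delta_{\mc N}(V)-(1-p)I(V;A)$. The number $pR_3(\mc N,\id)-(1-p)$ is at least $\lambda/2$ if the machine does not halt, and is negative if it does. Accuracy $\lambda/8$ would distinguish the two cases.
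\end{proof}

\subsection{Strong additivity of weakly additive channels}
Knowing the capacity exactly does not remove the difficulty.

\begin{corollary}\label{cor:weak}
There is a constant $d_0$ for which no algorithm solves the following problem. The input is a rational channel $\mc N$ of input dimension at most $d_0$, promised to satisfy $\mc Q(\mc N)=\Q(\mc N)>0$, together with a closed formula for this value. The task is to decide whether $\mc N$ is strongly additive with degradable channels.
\end{corollary}
\begin{proof}
There is a PPT channel with positive coherent information when used with $\mc E_4$ \cite{SY}. After adding a little depolarizing noise and rounding, we may assume it is rational. A suitable tensor power $\Gamma$, with input dimension $d_\Gamma$, is PPT and has $\mc Q_{ss}(\Gamma)>\log2$. Fix $\Gamma$ and put $D=2d_\Gamma+1$.

Let $\mc K$ be either $\Gamma$ or $\Gamma\otimes\Psi$, where $\Psi$ is a rational channel with a qubit input. Then $\mc K$ is simulated by $\Gamma\otimes\id_2$, whose capacity is at most $\log2$ by the transposition bound \cite{HW}. It is also simulated by the identity in dimension $2d_\Gamma$. Hence
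\begin{equation}\label{eq:window}
 \mc Q(\mc K)\le\log2<\mc Q_{ss}(\mc K)<\log D.
\end{equation}
Let $\mc D_u$ be the channel on $\mb C^D$ that multiplies all off-diagonal entries by $1-u$, for $u\in[0,1]$. Its maximal coherent information is
\[
 q(u)=\log D-H\big(1-u+\tfrac uD,\tfrac uD,\dots,\tfrac uD\big),
\]
where $H$ is the Shannon entropy. This varies continuously from $\log D$ to $0$. Since $\mc D_u$ is a Hadamard channel, it is strongly additive with all channels \cite{WY}.

For rational $u$ with $q(u)>\log2$, consider the direct sum $\mc N=\mc K\oplus\mc D_u$. The maximal coherent information of a direct sum is the maximum over its summands \cite{FW}. By \eqref{eq:window},
\[
 \Q(\mc N^{\otimes n})=\max_{0\le l\le n}\big[\Q(\mc K^{\otimes l})+(n-l)q(u)\big]=nq(u).
\]
Thus $\mc N$ satisfies the promise, with $d_0=2D$. The same direct sum rule gives $\mc Q_{ss}(\mc N)=\max\{\mc Q_{ss}(\mc K),q(u)\}$. By \eqref{eq:ss}, $\mc N$ is strongly additive with degradable channels if and only if $\mc Q_{ss}(\mc K)\le q(u)$.

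An algorithm for the problem would therefore compute $\mc Q_{ss}(\mc K)$ to any accuracy, by a search over $u$. It would then compute $\mc Q_{ss}(\Psi)=\mc Q_{ss}(\Gamma\otimes\Psi)-\mc Q_{ss}(\Gamma)$ to any accuracy. For the channel of Theorem~\ref{thm:halting} with $L=2$, this number is at most $\lambda$ if the machine does not halt, by Theorem~\ref{thm:known} and \eqref{eq:ss}. It is at least $2\lambda$ if the machine halts. This would decide the halting problem.
\end{proof}

\section{Conclusion and open problems}
The additivity theorems based on weaker degradability need their unbounded quantifiers, already for a qubit-input degradable channel followed by erasure. A channel may pass every test up to a given reference dimension or block length, and then violate additivity by an arbitrary factor. For informational degradability the obstruction is stronger: no algorithm decides the condition, and no checkable criterion for strong additivity with degradable channels contains it.

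Three questions remain. First, is informational degradability decidable when the output dimension is fixed as well? Second, is weak additivity undecidable for qubit inputs? In the halting case of Theorem~\ref{thm:halting}, the erasure channel has no computable bound on its dimension, and we do not know whether $\mc Q(\Psi)>\Q(\Psi)$. Third, the violations in Theorem~\ref{thm:cutoff} are large only relative to $\Q$. It would be interesting to determine how large the difference $\mc Q-\Q$ can be for a less noisy channel with a qubit input.

\appendices
\section{Taylor coefficients of conditional mutual information}\label{app:taylor}
\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
For a state $\rho_{VA}$, put
\[
 H_0=h_0\otimes I_D,\qquad H_1=h_0\otimes M_0+h_1\otimes M_1.
\]
Then $\rho_{VB_z}=(H_0+zH_1)/D$ and $\Tr_BH_1=0$. Since $h_1=h_0^{1/2}Ch_0^{1/2}$ for a Hermitian contraction $C$, we also have $\pm H_1\le\frac12H_0$. With $\phi(x)=x\log x$, define
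\[
 f_z(V)=\log D-S(B_z|V)=\frac1D\big[\Tr\phi(H_0+zH_1)-\Tr\phi(H_0)\big].
\]
Note that $I(V;B_z|W)=f_z(VW)-f_z(W)$.

\medskip\noindent\textbf{The expansion.} For $x\ge0$ and $R\to\infty$,
\[
 \int_0^R\log(x+t)\,dt=R\log R-R+x(\log R+1)-\phi(x)+o(1).
\]
The matrices $H_0+zH_1$ and $H_0$ have the same size and trace. Summing over their eigenvalues and subtracting gives
\begin{align*}
 f_z(V)&=-\frac1D\int_0^\infty\log\frac{\det(H_0+zH_1+t)}{\det(H_0+t)}\,dt\\
 &=-\frac1D\int_0^\infty\Tr\log\Big(I+z\sum_\nu a_\nu(t)\otimes M_\nu\Big)\,dt.
\end{align*}
Expand the logarithm. The linear term vanishes because the $M_\nu$ are traceless. The remaining series can be integrated term by term, since $\|\sum_\nu a_\nu(t)\otimes M_\nu\|\le1/(2+2t)$. Thus
\begin{equation}\label{eq:series}
 f_z(V)=\sum_{l\ge2}(-z)^lG_l(V),
\end{equation}
which proves the first part of \eqref{eq:taylor}.

\medskip\noindent\textbf{The Hessian.} Let $\rho_{VA}$ be positive definite. We use dots for derivatives along a straight line of states through it. For a Hermitian matrix $X$ and $s\in[0,1]$, let $\mc J_s[X]$ be the map $K\mapsto(1-s)XK+sKX$. It is self-adjoint for the Hilbert--Schmidt inner product and linear in $X$, and it is positive when $X$ is. For $X>0$, the second derivative of the entropy is given by the standard formula \cite{LR}
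\begin{equation}\label{eq:bkm}
 \frac{d^2}{d\tau^2}\Tr\phi(X+\tau\dot X)\Big|_{\tau=0}=\int_0^1\big\langle\dot X,\mc J_s[X]^{-1}\dot X\big\rangle\,ds.
\end{equation}
Define
\[
 K_s=\mc J_s[H_0]^{-1}\dot H_0,\qquad Y_s=\dot H_1-\mc J_s[H_1]K_s.
\]
Neither depends on $z$, and $\dot H_0+z\dot H_1=\mc J_s[H_0+zH_1]K_s+zY_s$. The operator $K_s$ acts as the identity on $B$, while $\Tr_BH_1=\Tr_B\dot H_1=0$. Hence $\langle K_s,\mc J_s[H_1]K_s\rangle=\langle K_s,Y_s\rangle=0$. The integrand of \eqref{eq:bkm} for $X=H_0+zH_1$ is therefore
\[
 \langle K_s,\mc J_s[H_0]K_s\rangle+z^2\big\langle Y_s,\mc J_s[H_0+zH_1]^{-1}Y_s\big\rangle.
\]
Its first term is the integrand for $X=H_0$. Subtracting, we find
\[
 \ddot f_z=\frac{z^2}D\int_0^1\big\langle Y_s,(\mc J_s[H_0]+z\mc J_s[H_1])^{-1}Y_s\big\rangle\,ds.
\]
The self-adjoint operator $\mc J_s[H_0]^{-1/2}\mc J_s[H_1]\mc J_s[H_0]^{-1/2}$ has norm at most $\frac12$. Take its spectral measure in the vector $\mc J_s[H_0]^{-1/2}Y_s$, integrate over $s$, and divide by $D$. This gives a finite positive measure $\omega$ on $[-\frac12,\frac12]$, independent of $z$, with
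\[
 \ddot f_z=z^2\int\frac{d\omega(\xi)}{1+z\xi}.
\]
The function $f_z$ is jointly real-analytic in $z$ and the positive definite state. We may therefore compare coefficients with \eqref{eq:series}, which gives $\ddot G_l=\int\xi^{l-2}\,d\omega(\xi)$. Consequently,
\[
 |\ddot G_l|\le\int d\omega\le\tfrac32\ddot f_1.
\]
Both functions $\frac32f_1\pm G_l$ are thus convex on positive definite states. By continuity they are convex on all states, for every reference system.

\medskip\noindent\textbf{Monotonicity.} These two functions are invariant under unitaries on the reference. They are also unchanged when an independent maximally mixed system is added to it; for $G_l$ this follows by rescaling $t$, as in \eqref{eq:flag}. Averaging $\rho_{VWA}$ over the Weyl unitaries on $V$ produces $(I_V/\dim V)\otimes\rho_{WA}$. Convexity now gives
\[
 (\tfrac32f_1\pm G_l)(W)\le(\tfrac32f_1\pm G_l)(VW).
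\]
It follows that $|G_l(V|W)|\le\frac32I(V;B_1|W)\le\frac32I(V;A|W)$, where the last step is data processing.
\end{proof}

\end{document}
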